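# Evaluation Complexity of Bilevel Split Variational Inequalities with Minty Solutions: Exponential in the Condition Number, Polynomial in Dimension and Digits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilevel split variational inequality problem with a $\beta$-strongly monotone, $L$-Lipschitz upper level. Its lower levels are a Lipschitz (for instance quasimonotone) variational inequality on a bounded set and a demimetric fixed point problem. We assume that some Minty solution satisfies the split constraint. Accuracy is measured by the lower-level residuals and by the upper-level dual gap over such Minty solutions. Put $\kappa=L/\beta$. We give a method that reaches accuracy $\varepsilon$ in $\mathbb R^d$ with $(3\kappa)^{O(\kappa)}d\log^3(1/\varepsilon)$ operator evaluations, when the other constants are fixed and the cost of auxiliary convex computations is not counted. No error bound is assumed. Conversely, every randomized method needs $2^{\Omega(\kappa)}$ evaluations in the worst case, even when $d$ and $1/\varepsilon$ are polynomial in $\kappa$ and only one of the two lower levels is present. When the demimetric mapping is given by a polynomial-time program, the problem is at least as hard as Sink-of-Verifiable-Line.

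**Key Words and Phrases:** bilevel variational inequality, quasimonotone operator, demimetric mapping, condition number, oracle complexity.

**2010 Mathematics Subject Classifications:** 47J20, 47J25, 47H09, 65K15, 68Q17

## 1. Introduction

Let $H_1$ be a real Hilbert space, let $C\subset H_1$ be nonempty, closed and convex, and let $A:H_1\to H_1$ be continuous. The variational inequality problem asks for $z\in C$ with

$$\langle Az,y-z\rangle\ge0\quad\text{for all }y\in C.\tag{1}$$

Its solution set is written $VI(C,A)$. A *Minty solution* is a point $z\in C$ with $\langle Ay,y-z\rangle\ge0$ for all $y\in C$. Minty solutions form a closed convex subset of $VI(C,A)$, and the two sets agree when $A$ is pseudomonotone. For quasimonotone $A$ it is customary to assume that a Minty solution exists [21].

Censor et al. [6] coupled (1) to a problem in a second Hilbert space $H_2$ through a bounded linear operator $B:H_1\to H_2$. Anh et al. [2] added an upper level that selects one of the solutions. In the form used by Ugwunnadi et al. [19], the bilevel split variational inequality problem (BSVIP) reads

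$$\text{find } z\in\Gamma\text{ with }\langle Gz,y-z\rangle\ge0\ \text{ for all } y\in\Gamma,\qquad \Gamma:=\{y\in VI(C,A):By\in F(S)\}.\tag{2}$$

Here $G$ is $\beta$-strongly monotone and $L$-Lipschitz, and $F(S)$ is the fixed point set of a demimetric mapping $S$ on $H_2$. The case $A=0$, $B=\mathrm{Id}$ contains the problem of Yamada and Ogura [20].

Maluleka et al. [17] considered (2) with quasimonotone $A$. Their iteration is

$$x_{n+1}=\beta_nx_n+(1-\beta_n)v_n-\alpha_n\sigma Gv_n,\qquad\alpha_n\to0,\tag{3}$$

where $v_n$ comes from an inertial projection and contraction step that uses neither $\|B\|$ nor the Lipschitz constant of $A$. They state a strong convergence theorem, without a rate. An additional hypothesis is needed there, because (2) can have no solution when $A$ is only quasimonotone (Example 1). We therefore use the set

$$\Gamma_D:=\{y: y\text{ is a Minty solution of (1) and }By\in F(S)\},$$

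which equals $\Gamma$ in the pseudomonotone case. Put

$$r(x):=\max\{\|x-P_C(x-Ax)\|,\ \|Bx-SBx\|\},\tag{4}$$

so that $\Gamma=\{x:r(x)=0\}$. We call $x\in H_1$ an *$\varepsilon$-solution* if

$$r(x)\le\varepsilon\quad\text{and}\quad\langle Gy,x-y\rangle\le\varepsilon\ \text{ for all }y\in\Gamma_D.\tag{5}$$

The second condition bounds the usual dual gap of the upper level.

Polynomial complexity bounds are known for bilevel problems with a *monotone* lower level; see Lampariello et al. [16], Samadi and Yousefian [18], Dvurechensky et al. [7] and Boţ et al. [4]. They regularize the lower level by a small multiple of $G$ and use the monotonicity of the sum, which is not available in (2).

For a single level, monotonicity is unnecessary. Anagnostides et al. [1] solve Lipschitz problems with a Minty solution in time polynomial in the dimension $d$ and in $\log(1/\varepsilon)$. They also show that approximating a Minty solution takes exponentially many evaluations. That lower bound does not apply to (5), which only asks for a small residual. So each level of the BSVIP is tractable on its own.

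**Question:** Can the BSVIP be solved with polynomially many evaluations, by (3) or by any other method? If not, which parameter is responsible?

We show that the answer is negative and that the obstacle is the condition number $\kappa=L/\beta$. Assume that $C$ is bounded, $A$ is Lipschitz and $\Gamma_D\ne\emptyset$.

* Theorem 1 finds an $\varepsilon$-solution with $(3\kappa)^{O(\kappa)}d\log^3(1/\varepsilon)$ evaluations in $\mathbb R^d$, and with $(3\kappa)^{O(\kappa)}\varepsilon^{-2}\log^2(1/\varepsilon)$ evaluations in any Hilbert space. The other constants are fixed here, and auxiliary convex computations are not counted. The method uses neither $\|B\|$ nor the Lipschitz constant of $A$.
* Theorem 2 shows that $2^{\Omega(\kappa)}$ evaluations are necessary in the worst case, even for a known affine $G$, with $d$ and $1/\varepsilon$ polynomial in $\kappa$. Either the demimetric level or the quasimonotone level alone forces this.
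* Theorem 3 shows that the difficulty persists when $S$ is given by a program. An algorithm with running time polynomial in the input size, $d$, $\kappa$ and $1/\varepsilon$ would solve Sink-of-Verifiable-Line in polynomial time.

Thus the best possible factor in front of a polynomial in $d$ and $\log(1/\varepsilon)$ lies between $2^{\Omega(\kappa)}$ and $2^{O(\kappa\log\kappa)}$ as $\kappa\to\infty$.

Several ingredients come from earlier work. The cuts for $A$ are those of projection and contraction methods [14], and combining such cuts with a volume argument follows [1]. Lemma 7 plays the part that relaxed quasi-orthogonality plays for adaptive finite elements [9, 10]. The lower bounds use the classical dyadic factorization of the triangular matrix (compare [15]), the technique of revealing one hidden vector per query (see [5]), and list decoding [13].

## 2. Preliminaries

We write $a_+=\max\{a,0\}$, and $P_C$ denotes the metric projection onto $C$. An operator $A$ is called

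(a) $\beta$-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$;

(b) pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(c) quasimonotone if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$.

A mapping $S$ with $F(S)\neq\emptyset$ is $\nu$-demimetric, where $\nu<1$, if

$$\langle x-y,x-Sx\rangle\ge\tfrac{1-\nu}{2}\|x-Sx\|^2\quad\text{for all }x\text{ and all }y\in F(S).$$

For $\nu=0$ this means that $S$ is quasi-nonexpansive. These inequalities describe $F(S)$ as an intersection of closed half-spaces, so $\Gamma_D$ is closed and convex.

**Lemma 1.** *Let $C$ be a nonempty closed convex subset of a Hilbert space, and let $y\in C$.*

(i) *For all $x$, $\langle x-P_Cx,y-P_Cx\rangle\le0$ and $\|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2$.*

(ii) ([11]) *For all $g$ and $0<\tau\le1$, $\|y-P_C(y-\tau g)\|\ge\tau\|y-P_C(y-g)\|$.*

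**Lemma 2** ([12]). *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

**Lemma 3** ([13]). *Let $\mathbb F$ be a finite field, $Y\subset\mathbb F^2$ and $l\ge1$. The polynomials of degree at most $l$ whose graphs contain more than $\sqrt{l|Y|}$ points of $Y$ can be listed in time polynomial in $|\mathbb F|$ and $l$.*

**Lemma 4.** *For integers $l,P\ge1$ there are rational unit vectors $c(W)\in\mathbb R^{d_0}$, indexed by the words $W\in\{0,1\}^l$, such that:*

(i) *$d_0$ and the time needed to compute $c(W)$ are polynomial in $l$ and $P$;*

(ii) *$0\le\langle c(W),c(W')\rangle\le1/(2P^2)$ for $W\ne W'$;*

(iii) *if $\|\xi\|\le1$, at most $2P^2$ words satisfy $\langle c(W),\xi\rangle>1/P$, and for rational $\xi$ they can be listed in polynomial time.*

*Proof.* Let $j=8lP^3$. Take a prime field with $j^2\le|\mathbb F|\le2j^2$ and a set $X\subset\mathbb F$ of size $j^2$. Let $f_W$ be the polynomial of degree less than $l$ with coefficients $W$. Define $c(W)\in\mathbb R^{X\times\mathbb F}$ as $1/j$ times the indicator of the graph of $f_W$ over $X$. Two graphs share fewer than $l$ points, so (i) and (ii) hold.

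If $m\ge1$ words satisfy the inequality in (iii), summing their vectors gives $m^2/P^2<m+m^2/(2P^2)$. Hence $m<2P^2$.

To list them, let $Y$ be the set of coordinates at which $\xi\ge1/(2Pj)$. Then $|Y|\le4P^2j^2$. If the graph of one of these words meets $Y$ in $t$ points, then $1/P<1/(2P)+\sqrt t/j$. Thus $t>j^2/(4P^2)=2lPj\ge\sqrt{l|Y|}$, and Lemma 3 applies. ◄

An instance of *Sink-of-Verifiable-Line* (SVL), see [3], consists of a string $\sigma_0\in\{0,1\}^b$, an integer $N_0$ in binary, and circuits $\mathsf{Succ}$ and $\mathsf{Ver}$. Put $\sigma_{v+1}=\mathsf{Succ}(\sigma_v)$ for $v<N_0$. It is promised that, for $0\le v\le N_0$, $\mathsf{Ver}(\sigma,v)=1$ if and only if $\sigma=\sigma_v$. The task is to find $\sigma_{N_0}$.

## 3. Main Results

**Assumption 1.** *$H_1$ and $H_2$ are real Hilbert spaces, and $d=\dim H_1\le\infty$.*

(C1) *$C\subset H_1$ is nonempty, closed and convex, with diameter $D<\infty$. The operator $A:H_1\to H_1$ is $L_1$-Lipschitz, with $L_1>0$.*

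(C2) *$B:H_1\to H_2$ is bounded, linear and nonzero, and $S:H_2\to H_2$ is $\nu$-demimetric.*

(C3) *$G:H_1\to H_1$ is $\beta$-strongly monotone and $L$-Lipschitz. We put $\kappa=L/\beta\ge1$ and $M=\sup_{x\in C}\|Gx\|$.*

(C4) *$\Gamma_D\ne\emptyset$.*

The algorithm maintains a closed convex set $K\supset\Gamma_D$. It stores points of small residual and stops when later cuts prove that one of them is an $\varepsilon$-solution.

**Algorithm 1. Initialization:** Given $\varepsilon>0$, set $m_*=\varepsilon/(2\kappa^2)$, $K=C$, $\tau=1$ and $n=0$.

**Step 1.** Put $K_n=K$. Compute $z_n\in K_n$ with

$$\langle Gz_n,y-z_n\rangle+\tfrac14m_*\ge0\quad\text{for all }y\in K_n,\tag{6}$$

and define

$$f_n(y)=\langle Gz_n,y-z_n\rangle+\tfrac14m_*+\tfrac\beta2\|y-z_n\|^2.\tag{7}$$

**Step 2.** For $m=m_*,2m_*,4m_*,\dots$, run Search on $E=\{y\in K_n:f_n(y)\le m\}$, until a point is returned. Call this point $x_n$ and put $m_n=m$.

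**Step 3.** If some $i\le n$ satisfies

$$\min_{y\in K}f_i(y)\ge2\kappa^2m_i-\varepsilon,\tag{8}$$

output $x_i$. Otherwise increase $n$ by one and go to Step 1.

**Search on $E$.** While $E\cap K\ne\emptyset$, choose a trial point $x\in E$ and do the following.

* If $r(x)\le\varepsilon$, return $x$.
* Otherwise put $e=Bx-SBx$. If $\|e\|>\varepsilon$, intersect $K$ with
$$\{y:\langle B^*e,x-y\rangle\ge\tfrac{1-\nu}2\|e\|^2\}.\tag{9}$$
* In the remaining case, halve $\tau$ as often as needed for $w=P_C(x-\tau Ax)$ to satisfy $\tau\|Ax-Aw\|\le\frac12\|x-w\|$. Then intersect $K$ with
$$\{y:\langle x-w-\tau(Ax-Aw),y-w\rangle\le0\}.\tag{10}$$

If $E\cap K$ is empty, Search reports failure. The trial points follow one of two rules.

*Projection rule.* The first point is any point of $E\cap K$. Each later point is the projection of the previous one onto the current set $E\cap K$.

*Centroid rule* (for $d<\infty$). Put $E_0=E$. The trial point $x^j$ is the centroid of $E_j$ within the affine hull of $E$. If $b_j$ is the outer unit normal of the resulting cut, put $E_{j+1}=\{y\in E_j:\langle b_j,y-x^j\rangle\le0\}$.

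The step size $\tau$ is never reset, so it is halved at most $1+(\log_2 2L_1)_+$ times in the whole run. The following quantities are used only in the analysis:

$$\varrho=\varepsilon\min\Big\{\frac13,\frac1{12L_1},\frac{1-\nu}{2\|B\|}\Big\},\qquad \Lambda=2+\log_2\Big(1+\frac{MD}{m_*}\Big).\tag{11}$$

Put $Q=1+D^2/\varrho^2$ for the projection rule, and $Q=1+3d\ln(1+D/\varrho)$ for the centroid rule.

**Lemma 5.** *Under Assumption 1, $K$ always contains $\Gamma_D$, and each Search ends after at most $Q$ trial points.*

*Proof.* We first show that every cut contains $\Gamma_D$ and has distance at least $\varrho$ from its trial point. For (9), this follows from the demimetric inequality and $\|B^*e\|\le\|B\|\|e\|$.

For (10), write $h=x-w-\tau(Ax-Aw)$ and let $y\in\Gamma_D$. Adding $\langle x-\tau Ax-w,y-w\rangle\le0$ and $\tau\langle Aw,y-w\rangle\le0$ gives $\langle h,y-w\rangle\le0$. Also $\langle h,x-w\rangle\ge\frac12\|x-w\|^2$ and $\|h\|\le\frac32\|x-w\|$. By Lemma 1(ii), the distance from $x$ to the cut is at least $\|x-w\|/3\ge\tau\varepsilon/3$. This is at least $\varrho$, because $\tau\ge\min\{1,1/(4L_1)\}$.

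Now suppose that a point $y\in E\cap K$ survives $j\ge1$ cuts of one Search. Under the projection rule, each projection lowers the squared distance to $y$ by at least $\varrho^2$. Hence $j\le D^2/\varrho^2$.

Under the centroid rule, $\langle b_i,y-x^i\rangle\le-\varrho$ for $i<j$. Hence $\varrho\le D$, no $b_i$ is orthogonal to the affine hull of $E$, and
$$y+\frac\varrho D(E-y)\subset E_j.$$
Lemma 2, applied in that affine hull, gives $(\varrho/D)^d\le(1-1/e)^j$. Thus $j\le3d\ln(D/\varrho)$. ◄

**Lemma 6.** *Under Assumption 1, all $x\in K_n$ and $y\in H_1$ satisfy $f_n(x)\ge\frac\beta2\|x-z_n\|^2$ and*

$$\langle Gy,x-y\rangle\le\kappa^2f_n(x)-f_n(y).\tag{12}$$

*Proof.* The first claim is (6). Write $z=z_n$. Strong monotonicity, Lipschitz continuity and Young's inequality give

$$\begin{aligned}\langle Gy,z-y\rangle&\le-\langle Gz,y-z\rangle-\beta\|y-z\|^2,\\ \langle Gy,x-z\rangle&\le\langle Gz,x-z\rangle+\tfrac\beta2\|y-z\|^2+\kappa^2\tfrac\beta2\|x-z\|^2.\end{aligned}$$

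The right-hand sides add up to
$$-f_n(y)+\big[\langle Gz,x-z\rangle+\tfrac14m_*\big]+\kappa^2\tfrac\beta2\|x-z\|^2.$$
The bracket is nonnegative and $\kappa\ge1$, so (12) follows. ◄

Since $G$ need not be a gradient, there is no objective function with which to measure progress. The next lemma replaces it.

**Lemma 7.** *Let $G$ satisfy (C3), and put $h(x,y)=\langle Gx+Gy,y-x\rangle-\frac\beta2\|x-y\|^2$. Suppose that $y_1,\dots,y_N$ satisfy $h(y_i,y_j)\ge a>0$ for $i<j$, and $h(y_i,y_j)\ge-b$ for all $i,j$. Then $N\le(2+2b/a)^{4\kappa}$.*

*Proof.* Let $\alpha=1/(4\kappa)$. On the closed unit disc,
$$(1-\zeta)^\alpha=\sum_{s\ge1}c_s(1-\zeta^s),\qquad c_s=(-1)^{s-1}\binom\alpha s>0,\qquad\sum_{s\ge1} c_s=1.$$
Put $\Phi(\theta)=(1-e^{\mathrm i\theta})^\alpha$. Since $\operatorname{Re}(1-e^{\mathrm i\theta})\ge0$,
$$|\operatorname{Im}\Phi|\le\tan\Big(\frac{\pi}{8\kappa}\Big)\operatorname{Re}\Phi\le\frac1{2\kappa}\operatorname{Re}\Phi.$$

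Extend $y_j$ and $g_j=Gy_j$ with period $N$. In the complexification of $H_1$, write $y_j=\sum_\theta\hat y_\theta e^{\mathrm ij\theta}$ and $g_j=\sum_\theta\hat g_\theta e^{\mathrm ij\theta}$, where $\theta$ runs over the multiples of $2\pi/N$ in $[0,2\pi)$.

Choose $j$ uniformly in $\{1,\dots,N\}$ and, independently, choose $s$ with probabilities $c_s$. Parseval's identity gives
$$\mathbb E\|y_{j+s}-y_j\|^2=2\sum_\theta\operatorname{Re}\Phi(\theta)\|\hat y_\theta\|^2,$$
and likewise for $g$. By periodicity, Parseval's identity and the Cauchy–Schwarz inequality,

$$\begin{aligned}\mathbb E\langle g_j+g_{j+s},y_{j+s}-y_j\rangle&=\mathbb E\langle g_j,y_{j+s}-y_{j-s}\rangle\le2\sum_\theta|\operatorname{Im}\Phi(\theta)|\,\|\hat g_\theta\|\|\hat y_\theta\|\\&\le\frac1{2\kappa}\big(\mathbb E\|g_{j+s}-g_j\|^2\big)^{1/2}\big(\mathbb E\|y_{j+s}-y_j\|^2\big)^{1/2}\\&\le\frac\beta2\,\mathbb E\|y_{j+s}-y_j\|^2.\end{aligned}$$

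So $\mathbb Eh(y_j,y_{j+s})\le0$. With $p=\Pr(j+s>N)$, the hypotheses give $a(1-p)-bp\le0$. Therefore

$$\frac a{a+b}\le p=\sum_sc_s\min\{1,s/N\}\le2\sum_sc_s(1-e^{-s/N})=2(1-e^{-1/N})^\alpha\le2N^{-\alpha}.\quad◄$$

**Theorem 1.** *Let Assumption 1 hold. Algorithm 1 stops after at most $(3\kappa)^{20\kappa}\Lambda$ iterations and*
$$(3\kappa)^{20\kappa}\Lambda^2Q$$
*trial points. Its output $x\in C$ satisfies $r(x)\le\varepsilon$ and*

$$\langle Gy,x-y\rangle+\frac\beta{12}\|x-y\|^2\le\varepsilon\quad\text{for all }y\in\Gamma_D.\tag{13}$$

*In particular, $x$ is an $\varepsilon$-solution. Apart from the halvings of $\tau$, a trial point costs at most two evaluations of $A$ and one each of $S$, $B$ and $B^*$. Step 1 needs at most $2+2\kappa^2\ln(1+4D(M+LD)/m_*)$ evaluations of $G$.*

*Proof.* For $y\in\Gamma_D$ we have
$$f_n(y)\le\langle Gy,y-z_n\rangle+\tfrac14m_*\le MD+\tfrac14m_*.$$
Search cannot fail when $E$ meets $\Gamma_D$. Hence $m_n\le2(MD+m_*)$. So there are at most $\Lambda$ possible values of $m_n$, and at most $\Lambda$ calls of Search per iteration.

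Suppose that (8) holds, and let $y\in\Gamma_D\subset K$. Lemma 6 gives $\frac\beta4\|x_i-y\|^2\le f_i(x_i)+f_i(y)$. Since $f_i(x_i)\le m_i$, inequality (12) yields
$$\langle Gy,x_i-y\rangle+\frac\beta{12}\|x_i-y\|^2\le\frac43\kappa^2m_i-\frac23f_i(y)\le\frac23\varepsilon.$$
This proves (13).

Next suppose that iteration $n$ does not stop, and fix $i\le n$. Then $m_i\ge2m_*$, since for $m_i=m_*$ the right-hand side of (8) is zero. So Search failed at level $m_i/2$, which means that $f_i>m_i/2$ on $K_{i+1}$.

As (8) fails, some $y\in K_{n+1}$ has $f_i(y)<2\kappa^2m_i-\varepsilon$. For $i<j\le n$, inequalities (6) and (12) give
$$-\tfrac14m_*\le\langle Gz_j,y-z_j\rangle\le\kappa^2f_i(y)-f_i(z_j).$$
Consequently

$$\tfrac12m_i<f_i(z_j)\le2\kappa^4m_i\qquad(i<j\le n).\tag{14}$$

Consider the indices at which $m_i$ has a given value $m\ge2m_*$. For two of them, $i<j$, put $f=f_i(z_j)$. From (6), (7) and (C3),
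$$2f-\tfrac12m_*\le\langle Gz_i+Gz_j,z_j-z_i\rangle\le2\kappa f,\qquad\tfrac\beta2\|z_i-z_j\|^2\le f.$$
Together with (14), this gives
$$h(z_i,z_j)\ge f-\tfrac12m_*\ge\tfrac14m,\qquad h(z_j,z_i)\ge-3\kappa f\ge-6\kappa^5m.$$
By Lemma 7, there are at most $(2+48\kappa^5)^{4\kappa}\le(3\kappa)^{20\kappa}$ such indices. Thus at most $(\Lambda-1)(3\kappa)^{20\kappa}$ iterations fail to stop. Lemma 5 now gives the number of trial points.

Finally, $z\mapsto P_{K_n}(z-\beta L^{-2}Gz)$ is a contraction with factor $(1-\kappa^{-2})^{1/2}$. If $\bar z$ is its fixed point, then $\langle Gz,z-y\rangle\le(M+LD)\|z-\bar z\|$ for $z,y\in K_n$. Iterating the contraction therefore gives (6) within the stated number of evaluations. ◄

**Corollary 1.** *Let Assumption 1 hold. Let $z^*$ be the unique element of $VI(\Gamma_D,G)$, and let $x_\varepsilon$ be the output of Algorithm 1.*

(i) *Suppose that every sequence in $C$ along which $r\to0$ has all its weak cluster points in $\Gamma_D$. Then $x_\varepsilon\to z^*$ strongly as $\varepsilon\to0$.*

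(ii) *Suppose that $\operatorname{dist}(x,\Gamma_D)\le c\,r(x)^\theta$ on $C$ for some $c,\theta>0$, which need not be known. Then $\|x_\varepsilon-z^*\|^2\le12\beta^{-1}(\varepsilon+cM\varepsilon^\theta)$.*

*Proof.* By (13), every $y\in\Gamma_D$ satisfies
$$\tfrac\beta{12}\|x_\varepsilon-z^*\|^2\le\varepsilon+\langle Gz^*,z^*-x_\varepsilon\rangle\le\varepsilon+\langle Gz^*,y-x_\varepsilon\rangle.$$
For (i), pass to any weakly convergent subsequence and let $y$ be its limit. For (ii), take $y=P_{\Gamma_D}x_\varepsilon$. ◄

**Remark 1.** If $G=\nabla f$ for a known convex function $f$, the exponential factor disappears. Search on $\{y\in C:f(y)\le c\}$ either returns a point or shows that $c<\min_{\Gamma_D}f$. Bisection on $c$ thus finds $x$ with $r(x)\le\varepsilon$ and $f(x)\le\min_{\Gamma_D}f+\varepsilon$ in $O(\log(2+MD/\varepsilon))$ calls. By convexity, $x$ satisfies (5).

We now show that an exponential factor is unavoidable for general $G$. The instances hide a list of $2^n$ labels. A point can pass the upper-level test only by violating a constraint that is computable from the labels it displays, unless it already displays the last label.

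Fix integers $n,b\ge1$, put $N=2^n$, and fix labels $\sigma_0,\dots,\sigma_{N-1}\in\{0,1\}^b$. Set

$$k=n+1,\quad\delta=\frac1{\lceil6\sqrt k\rceil},\quad\gamma=\frac{\delta^2}{32k},\quad P=\frac{64k}\delta,\quad\beta=\frac{\delta^2}{56},\quad\varepsilon=\frac\gamma{40P^2}.$$

Then $1/(49k)\le\delta^2\le1/(36k)$, and $\varepsilon$ is of order $n^{-5}$.

A *dyadic interval* is a subset $I=\{j2^i,\dots,(j+1)2^i-1\}$ of $\{0,\dots,N-1\}$. The *prefixes* of an index $v$ are the numbers $2^i\lfloor v/2^i\rfloor$, $0\le i\le n$. Let $W_I$ be the word of length $l=k(b+1)$ that consists of a $k$-bit name of $I$, followed by the labels of the prefixes of $\min I$. With the vectors of Lemma 4, put $c_I=\delta c(W_I)$.

For $0\le v<N$, the binary expansion of $v$ partitions $\{0,\dots,v-1\}$ into at most $n$ dyadic intervals. Let $p_v$ be the sum of their vectors $c_I$, and put
$$q_v=\sum_{I\ni v}c_I,\qquad a_v=(p_v,q_v)\in\mathbb R^{2d_0}.$$
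The minimum of every interval used here is a prefix of $v$. So $a_v$ depends only on the labels of the prefixes of $v$.

Exactly one interval occurs in both $p_v$ and $q_w$ if $w<v$, and none otherwise. Since $k^2/(2P^2)\le1/8$, Lemma 4(ii) gives

$$\delta^2\,\mathbf 1_{w<v}\le\langle p_v,q_w\rangle\le\delta^2\big(\mathbf 1_{w<v}+\tfrac18\big).\tag{15}$$

Similarly, a sum of at most $k$ distinct vectors $c_I$ has squared norm at most $2k\delta^2\le1/18$. In particular, $\|a_v\|\le1/3$.

Let $d=2d_0+2$. Write points of $\mathbb R^d$ as $x=(u,t,s)$, with $u=(\xi,\xi')\in\mathbb R^{2d_0}$ and $t,s\in\mathbb R$. Let $J(\xi,\xi')=(\xi',-\xi)$, and take

$$C=\{\|u\|\le1\}\times[-1,1]\times[0,1],\qquad B=\mathrm{Id},\qquad Gx=(Ju,1,0)+\beta x.\tag{16}$$

These data do not depend on the labels. We have $D=3$, $M\le2$, $L=\sqrt{1+\beta^2}$ and $\kappa\le3000k$.

Fix $s_*\in[0,1]$, and define
$$g_v(x)=\langle a_v,u\rangle-t,\qquad Z=\{x:s=s_*\text{ and }g_v(x)\le0\text{ for all }v\}.$$
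Then $\nabla g_v=(a_v,-1,0)$ has norm at most $\sqrt2$, and $(0,0,s_*)\in Z\cap C$. Put
$$\chi_I(x)=\min\{\langle c_I,\xi\rangle-\gamma,\ 1-\|\xi\|^2/4\}_+,$$
and call $I$ *visible* at $x$ if $\chi_I(x)>0$. In that case $\|\xi/2\|<1$ and $\langle c(W_I),\xi/2\rangle>1/P$, so $W_I$ is in the list of Lemma 4(iii) for $\xi/2$. Finally, let

$$\alpha_0=\min\{\gamma,g_0\}_+,\qquad\alpha_v=\min\Big\{\gamma,\ g_v,\ \max_{\min I=v-1}\chi_I\Big\}_+\quad(1\le v<N).\tag{17}$$

Each $\alpha_v$ is $\sqrt2$-Lipschitz. At any point, at most $2P^2+1\le3P^2$ of these functions are nonzero.

**Lemma 8.** *Suppose that $\operatorname{dist}(x,C)\le\varepsilon$, that $\langle Gy,x-y\rangle\le\varepsilon$ for all $y\in Z\cap C$, and that $\{N-1\}$ is not visible at $x$. Then $t\le\delta^2/4$, and $\alpha_v(x)=\gamma$ for some $v$.*

*Proof.* For $\|u'\|\le1$, the point $y=(u',\max_v\langle a_v,u'\rangle,s_*)$ lies in $Z\cap C$ and satisfies $|\langle y,x-y\rangle|\le7$. Hence
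$$t+\langle u',J^*u\rangle-\max_v\langle a_v,u'\rangle\le\varepsilon+7\beta\le\delta^2/4.$$
The supremum of the left-hand side over $u'$ is $t+\operatorname{dist}(J^*u,\operatorname{conv}\{a_v\})$. As $J$ is orthogonal, there are a probability vector $(\lambda_w)$ and a vector $e$ with

$$u=\sum_w\lambda_wJa_w+e,\qquad t+\|e\|\le\delta^2/4.\tag{18}$$

In particular, $\|\xi-\sum_w\lambda_wq_w\|\le\|e\|$.

Note that $1-\|\xi\|^2/4\ge\gamma$. Let $v\ge0$ be the smallest index such that $\langle c_I,\xi\rangle<2\gamma$ whenever $\min I\ge v$. Since $\{N-1\}$ is not visible, $v\le N-1$. If $v\ge1$, minimality gives an interval with $\min I=v-1$ and $\chi_I(x)\ge\gamma$. It remains to prove that $g_v(x)\ge\gamma$.

Partition $\{v,\dots,N-1\}$ into at most $k$ dyadic intervals, and let $\bar c$ be the sum of their vectors. Then $\|\bar c\|\le1/3$ and $\langle\bar c,q_w\rangle\ge\delta^2\mathbf 1_{w\ge v}$. So $\bar\lambda=\sum_{w\ge v}\lambda_w$ satisfies
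$$\delta^2\bar\lambda\le\langle\bar c,\xi\rangle+\tfrac13\|e\|\le2k\gamma+\tfrac13\|e\|=\tfrac1{16}\delta^2+\tfrac13\|e\|.$$
Now $\langle a_v,Ja_w\rangle=\langle p_v,q_w\rangle-\langle q_v,p_w\rangle$. By (15) and (18),
$$g_v(x)\ge\delta^2\big(\tfrac78-2\bar\lambda\big)-\tfrac13\|e\|-t\ge\tfrac34\delta^2-\|e\|-t\ge\tfrac12\delta^2\ge\gamma.\quad◄$$

We first turn these constraints into a fixed point problem. Let $\eta=4^{-N}$, and let $\psi:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz, with $s_*$ as its only zero. Define $S=\mathrm{Id}-\frac1{10}(R_1+R_2+R_3)$, where

$$R_1=\frac1{3P^2}\sum_v\alpha_v\nabla g_v,\quad R_2=\frac{(\eta-|\psi(s)|)_+}{N}\sum_v\min\{1,g_v\}_+\nabla g_v,\quad R_3=(0,0,\psi(s)).\tag{19}$$

The terms $R_2$ and $R_3$ remove the fixed points outside $Z$.

**Lemma 9.** *The mapping $S$ is quasi-nonexpansive and 2-Lipschitz, and $F(S)=Z$. For the BSVIP with data (16), this $S$ and $A=0$, the interval $\{N-1\}$ is visible at every $\varepsilon$-solution.*

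*Proof.* Let $R=R_1+R_2+R_3$. Clearly $R=0$ on $Z$. If $R(x)=0$, the last coordinate gives $s=s_*$, and the $t$-coordinate then gives $g_v(x)\le0$ for all $v$. So $F(S)=Z$.

Let $y\in Z$. We have $\langle\nabla g_v,x-y\rangle\ge g_v(x)$ and $\psi(s)(s-s_*)\ge\psi(s)^2$. The two sums in (19) have at most $3P^2$ and $N$ nonzero terms, with coefficients between $0$ and $g_v(x)_+$. The Cauchy–Schwarz inequality therefore gives $\|R_i(x)\|^2\le2\langle R_i(x),x-y\rangle$ for $i=1,2,3$. Thus $\|R(x)\|^2\le6\langle R(x),x-y\rangle$, and $S$ is quasi-nonexpansive.

The maps $R_1,R_2,R_3$ have Lipschitz constants at most $4,2,1$. Hence $S$ is 2-Lipschitz.

Here $\Gamma=\Gamma_D=Z\cap C$. If $\{N-1\}$ were not visible at an $\varepsilon$-solution $x$, Lemma 8 would give $\alpha_v(x)=\gamma$ for some $v$. The $t$-coordinate would then show that $\|x-Sx\|\ge\gamma/(30P^2)>\varepsilon$, a contradiction. ◄

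To obtain a quasimonotone operator, we impose the constraints in their natural order. Put $\mu=\gamma/(2\ln4N)$ and

$$E_v(x)=\frac1{2N}\cosh\frac{g_v(x)_+}\mu,\qquad F_\theta=\sum_v\min\{1,(\theta-v)_+\}E_v\quad(0\le\theta\le N).$$

The function $F_\theta(x)$ is convex and differentiable in $x$, and continuous and strictly increasing in $\theta$. Let $\theta(x)$ be the largest $\theta\in[0,N]$ with $F_\theta(x)\le1$. Let $Tx$ be $\mu\nabla F_\theta(x)$, evaluated at $\theta=\theta(x)$. Explicitly,

$$Tx=\sum_v\omega_v(x)\tanh\Big(\frac{g_v(x)_+}\mu\Big)\nabla g_v,\qquad\omega_v=\min\{1,F_{v+1}\}-\min\{1,F_v\}.\tag{20}$$

Define $Ax=\dfrac{\phi(x)}{8k}\,Tx$, where $\phi=\max_v(\alpha_v-\gamma/2)_+$.

**Lemma 10.** *The operator $A$ is quasimonotone and 1-Lipschitz, and $\|Tx\|\le\sqrt2$ for all $x$. For $0<\lambda\le\mu/6$, the operator $A+\lambda T$ is pseudomonotone and 2-Lipschitz. For either operator, with data (16) and $S=\mathrm{Id}$, we have $Z\cap C\subset\Gamma_D$, and $\{N-1\}$ is visible at every $\varepsilon$-solution.*

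*Proof.* If $\theta(x)<\theta(y)$, then $F_{\theta(x)}(y)<1=F_{\theta(x)}(x)$, and convexity gives $\langle Tx,y-x\rangle<0$.

Now suppose that $\langle Tx,y-x\rangle\ge0$, so that $\theta(x)\ge\theta(y)$. If this inequality is strict, the same observation gives $\langle Ty,y-x\rangle>0$. If $\theta(x)=\theta(y)$, monotonicity of $\nabla F_{\theta(x)}$ gives $\langle Ty,y-x\rangle\ge0$. So $T$ is pseudomonotone. Multiplication by a positive function preserves this property, and multiplication by a nonnegative function yields a quasimonotone operator.

By (20), $\langle Tx,x-y\rangle\ge0$ for all $x$ and all $y\in Z$. Hence $Z\cap C\subset\Gamma_D$. Since $\omega_v\ge0$ and $\sum_v\omega_v\le1$, we also have $\|Tx\|\le\sqrt2$.

To bound the Lipschitz constant, differentiate along a unit-speed segment. We have $|E_v'|\le\sqrt2E_v/\mu$, and almost everywhere all the functions $\min\{1,F_v\}$ are differentiable. At such a point, let $j\le N$ be the largest integer with $F_j<1$. For $v>j$, the function $\min\{1,F_v\}$ is at its maximum and has derivative zero. Therefore
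$$\sum_v|\omega_v'|\le2\sum_{v<j}|E_v'|\le2\sqrt2/\mu.$$
It follows from (20) that $T$ is $(6/\mu)$-Lipschitz. The function $\phi$ is $\sqrt2$-Lipschitz and at most $\gamma/2$. So $\phi T$ has Lipschitz constant at most $2+6\ln4N\le8k$. This gives both Lipschitz bounds.

Suppose that $\{N-1\}$ is not visible at an $\varepsilon$-solution $x$. By Lemma 8, $t\le\delta^2/4$ and $\alpha_v(x)=\gamma$ for some $v$. Then $\phi(x)=\gamma/2$ and $E_v(x)\ge1$, so $\sum_w\omega_w(x)=1$.

Now $\tanh z\ge1-1/\cosh z$ for $z\ge0$, and $\omega_w\le E_w$. Hence the $t$-coordinate of $Tx$ is at most $-1/2$. For either operator, the projection step in (4) thus raises $t$ by at least $\gamma/(32k)>\varepsilon$. This contradicts $r(x)\le\varepsilon$. ◄

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every sufficiently large $n$, there are $d\le n^c$, $\varepsilon\ge1/(cn^5)$, a compact convex set $C\subset\mathbb R^d$ of diameter 3, and an affine strongly monotone operator $G$ with $L,M\le2$ and $\kappa\le3000(n+1)$, for which the following holds. Let $B=\mathrm{Id}$, and take any one of these classes of instances with $\Gamma_D\neq\emptyset$:*

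(i) *$A=0$, and $S$ is quasi-nonexpansive and 2-Lipschitz, with exact evaluations;*

(ii) *$S=\mathrm{Id}$, and $A$ is quasimonotone and 1-Lipschitz, with exact evaluations;*

(iii) *$S=\mathrm{Id}$, and $A$ is pseudomonotone and 2-Lipschitz, with adversarial evaluation errors of norm at most a prescribed $\zeta>0$, however small.*

*Every randomized method that knows $C$ and $G$ and makes at most $2^n-2$ evaluations has, on some instance of the class, probability at most $2^{-n}$ of returning an $\varepsilon$-solution.*

*Proof.* Use the construction above with $b=3n$ and independent uniform labels. The bounds on $d,\varepsilon,L,M$ and $\kappa$ follow from Lemma 4 and (16).

In case (i), use Lemma 9. Choose $s_*$ uniformly in $[0,1]$, independently of the labels, and let $\psi(s)$ be the projection of $s-s_*$ onto $[-\eta,\eta]$. In cases (ii) and (iii), use Lemma 10 with $s_*=0$. In case (iii), the operator is $A+\lambda T$ with $\lambda=\min\{\mu/6,\zeta/2\}$, and an evaluation returns $Ax$.

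Fix the random choices of the method. We may assume that it makes exactly $N-2$ queries $x^1,\dots,x^{N-2}$ and outputs $x^{N-1}$.

Consider a simulated run in which the $i$-th answer is computed with all sums and maxima over $v$ restricted to $v\le i$. In case (i), the simulation also omits $R_2$, and it replaces $\psi(s)$ by $\eta$ if $s\ge s_*$ and by $-\eta$ otherwise. In this run, $x^i$ depends only on $\sigma_0,\dots,\sigma_{i-1}$ and $s_*$.

Let $\mathcal E_1$ be the event that, for some $i\le N-1$, an interval with $\min I\ge i$ is visible at $x^i$. The point $x^i$ determines a list of at most $2P^2$ candidate words. A word that names such an interval $I$ can equal $W_I$ only if it contains the correct label $\sigma_{\min I}$. That label is independent of $x^i$. Hence
$$\Pr(\mathcal E_1)\le2P^2N2^{-b}=2P^24^{-n}.$$

In case (i), let $\mathcal E_2$ be the event that the $s$-coordinate of some query is within $\eta$ of $s_*$. For fixed labels, the simulated queries are determined by the signs received, so fewer than $2^N$ query points are possible. Hence $\Pr(\mathcal E_2)\le2\eta\,2^N=2^{1-N}$. In the other cases, let $\mathcal E_2$ be empty.

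Outside these two events, every simulated answer is correct. Indeed, $\alpha_v(x^i)=0$ for $v>i$, which settles case (i). In the other cases, $\phi(x^i)>0$ implies that $g_v(x^i)>\gamma/2$, and so $E_v(x^i)\ge1$, for some $v\le i$. Then $\omega_w(x^i)=0$ for all $w>i$.

So outside $\mathcal E_1\cup\mathcal E_2$ the true run equals the simulated run, and $\{N-1\}$ is not visible at the output. By Lemmas 9 and 10, the output is not an $\varepsilon$-solution. Since $P^2=O(n^3)$, we have $2P^24^{-n}+2^{1-N}\le2^{-n}$ for large $n$. Averaging over the random choices of the method gives one fixed instance with the stated bound. ◄

Consequently, if $\Psi$ is nondecreasing and $\Psi(\kappa)\operatorname{poly}(d,1/\varepsilon)$ evaluations suffice on one of these classes, then $\Psi(\kappa)\ge2^{\Omega(\kappa)}$. In cases (i) and (iii), $\Gamma=\Gamma_D$, so (2) itself has a unique solution. The theorem applies in particular to (3), whatever inertial parameters and step sizes are used.

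**Theorem 3.** *Every SVL instance can be transformed in polynomial time into a BSVIP of class (i) and a tolerance $\varepsilon$ such that:*

(a) *$C$, $B$ and $G$ have the form (16), and $d$, $\kappa$ and $1/\varepsilon$ are polynomial in the size of the instance;*

(b) *$S$ is given by a program that evaluates it exactly at a rational point, in time polynomial in the sizes of the instance and of the point;*

(c) *the solution of the SVL instance can be recovered in polynomial time from any rational $\varepsilon$-solution.*

*Proof.* Choose the least $n\ge1$ with $N=2^n>N_0$, and put $\sigma_v=\sigma_{N_0}$ for $N_0<v<N$. A claimed label can still be verified, and $\sigma_{v+1}$ can still be computed from $v$ and $\sigma_v$. Use Lemma 9 with
$$\psi(s)=\tfrac12\big(P_{[0,1]}s\big)^2-\tfrac14,\qquad s_*=1/\sqrt2.$$
Property (a) is immediate, and $R_3$ is easy to evaluate.

To evaluate $R_1$, first find the visible intervals. If $\|\xi\|^2\ge4$, there are none. Otherwise, list the candidate words for $\xi/2$ by Lemma 4(iii). Keep those that name a dyadic interval and whose labels all pass $\mathsf{Ver}$. These are exactly the words $W_I$ of the visible intervals.

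If such an interval has $v=\min I<N-1$, compute $\sigma_{v+1}$. Every prefix of $v+1$ is either $v+1$ or a prefix of $v$. So $W_I$ and $\sigma_{v+1}$ determine $a_{v+1}$. The vector $a_0$ is determined by $\sigma_0$. By (17), this gives all nonzero terms of $R_1$ in polynomial time.

If $s$ has denominator $j$, then $|\psi(s)|\ge1/(4j^2)$, because $\sqrt2$ is irrational. Hence $R_2(x)=0$ unless $j>2^{N-1}$. In that exceptional case the input has at least $N$ bits. Computing all $N$ labels, and then $R_2(x)$, takes time polynomial in its length and the size of the instance. This proves (b).

By Lemma 9, $\{N-1\}$ is visible at every $\varepsilon$-solution. The same listing and verification then yield $\sigma_{N-1}=\sigma_{N_0}$, which proves (c). ◄

**Remark 2.** SVL has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [3]. Moreover, the promise-preserving reductions of [8] lead from P-matrix linear complementarity problems, and hence from simple stochastic games and parity games, to SVL. An algorithm for the BSVIP with running time polynomial in the input size, $d$, $\kappa$ and $1/\varepsilon$ would solve all of these in polynomial time.

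**Remark 3.** By monotonicity, Theorems 2 and 3 also hold for the stricter criterion with $Gx$ in place of $Gy$ in (5). Theorem 1 is not claimed for that criterion. We leave open whether the factor $\log\kappa$ in its exponent can be removed.

## 4. Numerical Examples

Both examples are computed by hand.

**Example 1.** This example shows why the comparison set in (5) is $\Gamma_D$. Let $H_1=H_2=\mathbb R$, $C=[-1,1]$ and $B=S=\mathrm{Id}$, and put
$$Ax=\min\{x^2,1\},\qquad Gx=x+\tfrac12.$$
The operator $A$ is Lipschitz and nonnegative, hence quasimonotone. We have $\Gamma=\{-1,0\}$ and $\Gamma_D=\{-1\}$. Since
$$G(-1)\cdot(0-(-1))=-\tfrac12,\qquad G(0)\cdot(-1-0)=-\tfrac12,$$
problem (2) has no solution, although all the operator hypotheses of [17] hold. Under Assumption 1, by contrast, the point $z^*$ of Corollary 1 satisfies (5) for every $\varepsilon>0$.

**Example 2.** Take $n=2$ in the construction of Section 3. For illustration, treat the vectors $c_I$ as exactly orthogonal. Then
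$$p_0=0,\qquad p_1=c_{\{0\}},\qquad p_2=c_{\{0,1\}},\qquad p_3=c_{\{0,1\}}+c_{\{2\}},$$
and
$$\big(\langle a_v,Ja_w\rangle\big)_{v,w}=\delta^2\begin{pmatrix}0&-1&-1&-1\\1&0&-1&-1\\1&1&0&-1\\1&1&1&0\end{pmatrix}.$$

At $u=Ja_0$, $t=0$, constraints 1, 2 and 3 are equally violated. Only intervals with minimum 0 are visible, so only $\alpha_1$ is nonzero. Thus $R_1$ discloses $\sigma_1$ and no later label.

At $u=\frac12(Ja_0+Ja_2)$, $t=0$, the values of $g_0,\dots,g_3$ are $\delta^2(-\frac12,0,\frac12,1)$. The visible intervals have minima 0 and 2, so $\alpha_3=\gamma$. The averaged point is therefore rejected as well, and $R_1$ again discloses only one new label.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[2] P.K. Anh, T.V. Anh, L.D. Muu, *On bilevel split pseudomonotone variational inequality problems with applications*, Acta Math. Vietnam., **42**, 2017, 413–429.

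[3] N. Bitansky, O. Paneth, A. Rosen, *On the cryptographic hardness of finding a Nash equilibrium*, Proc. 56th IEEE FOCS, 2015, 1480–1498.

[4] R.I. Boţ, E. Chenchene, E.R. Csetnek, D.A. Hulett, *Fast diagonal methods for hierarchical variational inequalities*, arXiv:2612.45819.

[5] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I*, Math.Ogram., **184**, 2020, 71–120.

[6] Y. Censor, A. Gibali, S. Reich, *Algorithms for the split variational inequality problem*, Numer. Algorithms, **59**, 2012, 301–323.

[7] P. Dvurechensky, M. Marschner, S. Shtern, M. Staudigl, *Extragradient methods with complexity guarantees for hierarchical variational inequalities*, arXiv:2512.20791.

[8] J. Fearnley, S. Gordon, R. Mehta, R. Savani, *Unique end of potential line*, J. Comput. System Sci., **114**, 2020, 1–35.

[9] M. Feischl, *Inf-sup stability implies quasi-orthogonality*, Math. Comp., **91**, 2022, 2059–2094.

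[10] M. Feischl, D. Niederkofler, *Quasi-orthogonality is a geometric property*, arXiv:2611.25919.

[11] E.M. Gafni, D.P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., **22**, 1984, 936–964.

[12] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., **10**, 1960, 1257–1261.

[13] V. Guruswami, M. Sudan, *Improved decoding of Reed–Solomon and algebraic-geometry codes*, IEEE Trans. Inform. Theory, **45**, 1999, 1757–1767.

[14] B.S. He, *A class of projection and contraction methods for monotone variational inequalities*, Appl. Math. Optim., **35**, 1997, 69–76.

[15] S. Kwapień, A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., **34**, 1970, 43–68.

[16] L. Lampariello, G. Priori, S. Sagratella, *On the solution of monotone nested variational inequalities*, arXiv:2105.13463.

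[17] R. Maluleka, G.C. Ugwunnadi, M. Aphane, H.A. Abass, *Modified inertial method for solving bilevel split quasimonotone variational inequality and fixed point problems*, Azerb. J. Math., **15(1)**, 2025, doi:10.59849/2218-6816.2025.1.169.

[18] S. Samadi, F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, arXiv:2307.12511.

[19] G.C. Ugwunnadi, C. Izuchukwu, L.O. Jolaoso, C.C. Okeke, K.O. Aremu, *A modified inertial projection and contraction method for solving split variational inequality problems*, Appl. Set-Valued Anal. Optim., **4(1)**, 2022, 55–71.

[20] I. Yamada, N. Ogura, *Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings*, Numer. Funct. Anal. Optim., **25**, 2004, 619–655.

[21] M. Ye, Y. He, *A double projection method for solving variational inequalities without monotonicity*, Comput. Optim. Appl., **60**, 2015, 141–150.
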